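# A Sharp Depth Threshold for Two-Class Neural Collapse in Cold Posteriors of Shaped tanh-type MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order in the effective depth $\tau=LP/N$, Bayesian inference in a shaped MLP with $L$ layers, width $N$ and $P$ samples is equivalent to a kernel method. We show that at larger effective depth the posterior undergoes neural collapse. We work in the Neural Covariance SDE limit ($L,N\to\infty$ first, then $P\to\infty$), with a tanh-type activation, squared loss and labels $\pm1$. For Gaussian inputs of dimension $\psi P$ with $\psi>1$, and for every labeling, the zero-temperature posterior has a first-order transition at
$$\frac{LP}{N}=\frac{1+\sqrt2}{2}\,\log P .$$
Below it, typical hidden representations are nearly orthogonal and posterior samples act as linear functions on new inputs. Above it, typical representations of the two classes contract to antipodal points, geometrically in the layer index, and posterior samples act as sign functions. We compute the evidence, the layer where contraction begins and the contraction rate to leading order, also at polynomially small temperatures. When $\tau\gg\log P$, for example at fixed $L/N$, zero-temperature collapse holds for all inputs whose Gram matrix and its inverse are polynomially bounded. The typical squared distance within a class at layer $j$ is then $\exp(-jP/N+o(\tau))$.

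## 1 Introduction

Trained classifiers often display *neural collapse*: the last-layer representations of each class concentrate at one point, and these points are maximally separated [PHD20]. The approach to collapse is also regular. He and Su [HS23] observed that each layer reduces the within-class variability by roughly the same factor, and called this the law of equi-separation. Both phenomena require the hidden representations to depend strongly on the labels.

Hanin and Jiang [HJ26] studied Bayesian inference in deep non-linear MLPs through the Neural Covariance SDE (NSDE) of [LNR22]. They ask when such networks act as kernel methods, which features they learn otherwise, and which data favor depth. Their answers for non-linear networks are to first order in $\tau=LP/N$, where the predictive posterior is still Gaussian.

We answer these questions non-perturbatively for binary labels, tanh-type activations and low temperature. The learned features are those of neural collapse, and they form according to an equi-separation law with an explicit rate. Collapse comes from the standard Gaussian prior alone. A collapsed network puts nearly all of its output density on two values, so it explains binary labels far better than a smooth interpolant does. Depth lowers the prior cost of such networks, and at $\tau\asymp\log P$ the gain overtakes the cost.

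### 1.1 Preliminaries and technical setup

**Model.** We use the model of [HJ26]: a bias-free MLP with input dimension $d$, $L$ hidden layers of width $N$, scalar output $f$, and i.i.d. standard Gaussian weights in the variance-preserving normalization. The training inputs are the columns $x_\alpha$ of $X\in\mathbb R^{d\times P}$. The labels are $Y=(y_\alpha)\in\{\pm1\}^P$.

**Shaped activation function.** The activation is $z\mapsto\varsigma\phi(z/\varsigma)$ with $\varsigma^2=N/(c_{\rm act}P)$. We call $\phi\in C^4$ *tanh-type* if $\phi^{(4)}$ is polynomially bounded and
$$\phi(0)=0,\qquad\phi'(0)=1,\qquad\phi''(0)=0,\qquad\phi'''(0)<0.$$
Put $\gamma=-c_{\rm act}\phi'''(0)>0$.

**Conjugate kernel under the prior.** Assign to layer $j$ the depth-time $s=jP/N\in[0,\tau]$. As $L,N\to\infty$ with $P$ and $\tau$ fixed, the normalized Gram matrix $\Phi_s$ of the hidden representations converges to the solution of
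$$d\Phi=-\gamma\Big(\tfrac12\,\mathrm{diag}(\Phi)\,\Phi+\tfrac12\,\Phi\,\mathrm{diag}(\Phi)-\Phi\Big)ds+P^{-1/2}\,\Phi^{1/2}dB\,\Phi^{1/2},\qquad\Phi_0=\frac{X^\top X}{d}.\tag{1}$$
Here $B$ is a symmetric Brownian matrix, with variance rate $1$ off the diagonal and $2$ on it. This is [LNR22, Theorem 3.9] in the form used by [HJ26]. Given $\Phi$, the outputs are $f(X)\sim\mathcal N(0,\Phi_\tau)$. All our results concern this limiting model.

**Bayesian inference.** At inverse temperature $\beta\in(0,\infty]$, the posterior is the prior conditioned on $f(X)+\beta^{-1/2}g=Y$, where $g$ is a standard Gaussian vector. For an event $E$ determined by the hidden layers and the inputs, set
$$Z(E)=\mathbb E_{\rm prior}\big[\mathbf 1_E\;\mathcal N(Y;0,\Phi_\tau+\beta^{-1}I)\big],\tag{2}$$
where $\mathcal N(Y;0,\Sigma)$ is the Gaussian density. The *evidence* $Z$ is the total mass, and $E$ has posterior probability $Z(E)/Z$. For $\beta<\infty$, [HJ26, Theorem 1] identifies $(2\pi)^PZ$ with the limit of the MLP partition function.

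**Measuring collapse.** Let $\varphi_\alpha(s)$ be vectors with Gram matrix $\Phi_s$, and define
$$D_{\alpha\alpha'}(s)=\frac{|y_\alpha\varphi_\alpha-y_{\alpha'}\varphi_{\alpha'}|^2}{|\varphi_\alpha|^2+|\varphi_{\alpha'}|^2}\in[0,2].\tag{3}$$
Orthogonal representations give $D=1$. We have $D=0$ exactly when two samples of one class share a representation, or two samples of opposite classes have antipodal ones.

## 2 Main idea: collapse as an Occam effect

For tanh-type activations the NSDE can be solved in terms of its driftless version. Let $G_s\in\mathbb R^{d\times d}$ solve
$$dG=P^{-1/2}G^{1/2}dB\,G^{1/2},\qquad G_0=I/d.\tag{4}$$
Let $a=G_\tau^{1/2}w$ with $w\sim\mathcal N(0,I_d)$ independent of $G$, and put
$$Q_s=\gamma\int_0^se^{-\gamma(s-r)}G_r\,dr,\qquad m_s(x)=e^{-\gamma s}+x^\top Q_sx.$$

**Proposition 1 (Solution of the NSDE).** *On any linearly independent inputs, the solution of (1) and the output have the joint law of*
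$$\Phi_s(x,x')=\frac{x^\top G_sx'}{\sqrt{m_s(x)m_s(x')}},\qquad f(x)=\frac{a\cdot x}{\sqrt{m_\tau(x)}}.\tag{5}$$

Here is the heuristic behind our results. Suppose that $G$ develops a single eigenvalue $e^U\gg1$, with eigenvector $e$. By (5), $f(x)$ is then close to a multiple of $\mathrm{sign}(e\cdot x)$.

- Growing this eigenvalue from $1/d$ has prior probability about $\exp(-P(U+\log d)^2/4\tau)$.
- The rest of $Q_\tau$ perturbs $|f|$ by about $e^{-U}$. To make the rest of $a$ equally harmless, its squared length must shrink to $e^{-U}$. This has probability about $\exp(-PU^2/4\tau)$.
- In return, the density of each output at $\pm1$ is about $e^U$.

Write $U=u\tau$ and $\log P=\lambda\tau$. In units of $P\tau$, the net gain is
$$F(u)=u-\frac{(u+\lambda)^2+u^2}{4}.$$
Temperature caps the density at $\sqrt\beta$. We prove that this strategy can be realized on a given dataset and that no other strategy does better.

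**Assumptions.** Let $P\to\infty$, with $\tau,\gamma,\beta$ depending on $P$.

- **A1.** The activation is tanh-type, $\gamma$ is bounded, and $\gamma\tau$ is bounded away from $0$.
- **A2.** $(\log P)/\tau\to\lambda\in[0,\infty)$ and $(\log\beta)/2\tau\to b\in(0,\infty]$. Zero temperature is allowed.
- **A3.** One of the following holds.
  - **(G)** The inputs are i.i.d. $\mathcal N(0,I_d)$ and $d/P\to\psi\in(1,\infty)$.
  - **(W)** The inputs are deterministic, the spectrum of $\Phi_0$ lies in $[P^{-C},P^C]$ for a fixed $C$, and $\lambda=0$.

A1 covers both fixed $c_{\rm act}$, as in [HJ26], and fixed total non-linearity $L/\varsigma^2$, as in [LNR22, HZ24]. The labels $Y\in\{\pm1\}^P$ are arbitrary and may depend on the inputs. From now on
$$u=\min\{b,(1-\lambda/2)_+\},\qquad v=u+\lambda,\qquad F=F(u).\tag{6}$$
Thus $u$ maximizes the gain over $[0,b]$. Limits below are in probability, jointly over the inputs, the posterior and any randomly chosen samples.

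**Theorem 1 (Evidence).** *Under A1–A3,*
$$\frac{\log Z}{P\tau}\to\max\{F,0\}.$$

**Theorem 2 (Learned features).** *Assume A1–A3. Fix $t\in(0,1]$ and choose $\alpha,\alpha'$ independently and uniformly from $\{1,\dots,P\}$. Under the posterior:*

1. *If $F<0$, then $D_{\alpha\alpha'}(t\tau)\to1$.*
2. *If $F>0$, then $\tau^{-1}\log D_{\alpha\alpha'}(t\tau)\to-(vt-\lambda)_+$. Moreover $D_{\alpha\alpha'}(t\tau)\to1$ when $vt<\lambda$.*

**Theorem 3 (Predictions).** *Assume A1, A2 and (G). Draw $f$ in (5) from the posterior, and draw $x_0\sim\mathcal N(0,I_d)$ independently.*

1. *If $F<0$, then $f(x_0)/(a'\cdot x_0)\to1$, where $a'=a/\sqrt{e^{-\gamma\tau}+\mathrm{tr}\,Q_\tau}$.*
2. *If $F>0$, then $f(x_0)-\mathrm{sign}(a\cdot x_0)\to0$.*

## 3 In relation to prior literature

**Bayesian inference.** The parameter $LP/N$ was identified for deep linear networks in [HZ23]. The closest works to ours are [HZ24] and [HJ26], which treat shaped non-linear networks to first order in it. Formula (5) is a stochastic version of the infinite-width feature map of [HZ24]. For isotropic data, [HZ24] finds the posterior of a deep linear network and conjectures that this persists to all orders in $1/N$. Our results do not contradict that perturbative conjecture. They show that on binary labels the linear description ends at $\tau\asymp\log P$. At fixed depth, kernel renormalization theories [LS21, P+23, B+26] describe the posterior through scalar rescalings of a kernel.

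**Infinite width and depth scaling.** Equation (4) is a Brownian motion on positive definite matrices [NRW86]. Its limiting spectrum is studied in [LDNR26]. We use its classical triangular decomposition. We also use the fact, central to [HJ26], that its quadratic forms are geometric Brownian motions.

**Neural collapse.** Rigorous results mostly concern optimization, either with freely chosen features [MPP22, SML23] or in networks trained with weight decay [JSWM25]. Layerwise compression has been derived for deep linear networks in [W+23] and [GFWS26], and [SPD24] proposes a mechanical model for the non-linear case. We are not aware of an earlier derivation of a threshold and a layerwise rate from the posterior of a deep non-linear network.

## 4 Overview of technical takeaways

Each takeaway assumes A1 and labels $\pm1$.

### 4.1 The transition for Gaussian inputs

Assume (G) and $\tau=T\log P$.

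- `Takeaway 1.1`: **Zero temperature.** We have
$$\frac{\log Z}{P\log P}\to\Big(\frac T2-\frac12-\frac1{8T}\Big)_+ ,$$
which becomes positive at $T_c=(1+\sqrt2)/2$. For $T>T_c$, contraction begins after a fraction $2/(2T+1)$ of the layers, and the last layer has $D=P^{-(T-1/2)+o(1)}$. So across $T_c$ its exponent jumps from $0$ to $-1/\sqrt2$.

- `Takeaway 1.2`: **Low temperature.** For $\beta=P^{2B}$ with $B>0$, the threshold is
$$T_c=\frac12+\frac{B'}2+\frac1{4B'},\qquad B'=\min\{B,1/\sqrt2\}.$$

### 4.2 The law of equi-separation

- `Takeaway 2`: **The rate is $P/N$ per layer.** Assume (W) and $\beta\ge e^{2\tau}$. This includes zero temperature at fixed $L/N$. Then
$$\log Z=(1+o(1))\frac{LP^2}{2N},$$
and at layer $j=tL$ a typical pair has $D=\exp(-(1+o(1))jP/N)$. Neither formula depends on the inputs, the labels or $\gamma$.

### 4.3 Interpretation and scope

Under (G), the gain in evidence needs both the non-linearity and the discreteness of the labels. If $\gamma=0$, then $f(X)$ is a scale mixture of $\mathcal N(0,\Phi_0)$ [HJ26], and maximizing over the scale gives $Z\le C^P$. If $Y$ instead has a conditional density at most $C^P$, then $\mathbb E_YZ\le C^P$, because $Z$ integrates to one in $Y$.

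We do not treat ReLU, activations with $\phi''(0)\ne0$, several outputs, fixed positive temperature, or joint limits in $L,N,P$. Theorems 2 and 3 exclude the critical case $F=0$.

## A Computing the prior

Constants $c,C>0$ do not depend on $P$. By A2, $\tau\to\infty$ and $\log P=O(\tau)$. The law of $(\Phi,f(X))$ depends on the inputs only through $\Phi_0$, so in case (W) we take $d=P$. Then in both cases $P\le d\le CP$ and $(\log d)/\tau\to\lambda$. With probability tending to one, the spectrum of $\Phi_0$ lies in $[1/H,H]$, where $H$ is constant in case (G) and $H=P^C=e^{o(\tau)}$ in case (W).

Write $Q=Q_\tau=\int G_s\,\pi(ds)$, where $\pi(ds)=\gamma e^{-\gamma(\tau-s)}ds$ has total mass in $[c,1]$. Write $m=m_\tau$. The eigenvalues of $Q$ are $S=S_1\ge S_2\ge\cdots$. We denote by $\Pi_e$ the projection onto $e^\perp$, and by $G_{[n]}$ the leading $n\times n$ block of $G$.

### A.1 The explicit solution

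*Proof of Proposition 1.* For any $d\times n$ matrix $X$ of rank $n$, the entries of $\Gamma=X^\top GX$ are martingales with covariation $P^{-1}(\Gamma_{ik}\Gamma_{jl}+\Gamma_{il}\Gamma_{jk})\,ds$. So $\Gamma$ solves the SDE in (4) in dimension $n$. Conjugating by a diagonal process of finite variation preserves this form of the covariation. Since
$$\partial_s\log m_s(x)=\gamma(\Phi_s(x,x)-1),$$
conjugating by $m_s^{-1/2}$ produces the drift in (1). The coefficients of (1) are locally Lipschitz on positive definite matrices, which gives uniqueness. Finally, $f$ is conditionally Gaussian with covariance $\Phi_\tau$. ∎

For every such $\Gamma$, Itô's formula gives
$$\log\det\Gamma_s=\log\det\Gamma_0+\sqrt{2n/P}\,W_s-\frac{n(n+1)s}{2P},\tag{7}$$
with $W$ a standard Brownian motion. Apply (7) with $n=1$ on a $1/4$-net of the unit sphere, of size at most $9^d$. For fixed $\varepsilon>0$ and large $P$ this yields
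$$\mathbb P\Big(\sup_{s\le\tau}d\|G_s\|>e^{\varepsilon\tau}\Big)\le e^{-c\varepsilon^2P\tau}.\tag{8}$$

Next write $G=\sigma\,(1,k)(1,k)^\top+(0\oplus G^\perp)$, where $\sigma=G_{11}$ and $G^\perp$ is the Schur complement. Use the corresponding block triangular square root of $G$ in (4). Itô's formula gives
$$\begin{aligned}d\sigma&=\sqrt{2/P}\,\sigma\,dW,\qquad dk=(P\sigma)^{-1/2}(G^\perp)^{1/2}dW',\\ dG^\perp&=-P^{-1}G^\perp ds+P^{-1/2}(G^\perp)^{1/2}dB'(G^\perp)^{1/2},\end{aligned}\tag{9}$$
with $W,W',B'$ independent. In particular $\sigma$ and $G^\perp$ are independent, and given both, $k$ is a centered Gaussian martingale.

### A.2 Negligible factors

Call a nonnegative function $\Delta$ of the path $G$ *negligible* if $\mathbb E\Delta^r\le e^{o(P\tau)}$ for every fixed $r\ge1$. Finite products of negligible variables are negligible. So is a sum of $2^P$ uniformly negligible variables. Set
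$$n_0=\lceil P/\log P\rceil,\qquad A=1+\frac1{n_0}(S_2\cdots S_{n_0+1})^{-1/n_0}.$$

**Lemma 1.** *The following variables are negligible:*

*(a) $e^{-n^2\tau/4P}(\det\Gamma_\tau/\det\Gamma_0)^{-\vartheta/2}$, uniformly over $\Gamma$ as in (7) and $\vartheta\in[0,1]$;*

*(b) $\det(I+Q)$;*

*(c) $A^P$.*

*Proof.* (a) By (7), the $r$-th moment is at most $e^{O(\tau)}$.

(b) Let $M_s=\int_0^sG_r\pi(dr)+\pi((s,\tau])G_s$. This is a martingale with $M_0\preceq I/d$ and $M_\tau=Q$. By concavity, $\log\det(I+M_s)$ has nonpositive drift. Because $\pi((s,\tau])G_s\preceq I+M_s$, its quadratic variation is at most $2d\tau/P$. Hence $\mathbb E\det(I+Q)^r\le\exp(r+r^2d\tau/P)$.

(c) By interlacing, $S_2\cdots S_{n_0+1}\ge\det Q_{[n_0+1]}/\mathrm{tr}\,Q$. For $h\ge1$, Jensen's inequality and (7) give
$$\mathbb E(\mathrm{tr}\,Q)^h\le e^{h^2\tau/P},\qquad\mathbb E(\det Q_{[n_0+1]})^{-h}\le(Cd)^{h(n_0+1)}e^{C(hn_0^2+h^2n_0)\tau/P}.$$
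Take $h=2rP/n_0$ and apply Cauchy–Schwarz. We obtain $\mathbb E(A-1)^{rP}\le(Cd/n_0)^{rP}e^{o(P\tau)}$, and $\log(d/n_0)=o(\tau)$. ∎

By the AM–GM and Markov inequalities, for all fixed $\varepsilon,r>0$ and large $P$,
$$\mathrm{tr}\,Q-S\ge1/A,\qquad\mathbb P(A>e^{\varepsilon\tau})\le e^{-rP\tau}.\tag{10}$$

### A.3 The cost of one large eigenvalue

The *rate* of a positive sequence $z_P$ is $\limsup(P\tau)^{-1}\log z_P$. Let $\mathcal S(\nu,\varepsilon)$ be the event that some unit vector $e$ satisfies, for all $s\le\tau$,
$$\big|\log(d\|G_s\|)-\nu s\big|\le\varepsilon\tau,\qquad d\,\|\Pi_eG_s\Pi_e\|\le e^{\varepsilon\tau}.$$

**Lemma 2.** *Fix $q,\varepsilon>0$ and let $\Delta$ be negligible. Then $\mathbb E[\Delta S^{qP}]$ has rate at most $q^2-q\lambda$. Restricted to the complement of $\mathcal S(2q,\varepsilon)$, it has rate strictly less than $q^2-q\lambda$.*

*Proof.* Let $E$ be the whole space or $\mathcal S(2q,\varepsilon)^c$. Both events, and the law of $G$, are invariant under orthogonal conjugation. Fix a small $\delta>0$ and put $p=(1+\delta)qP$. By Hölder's inequality,
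$$\mathbb E[\Delta S^{qP}\mathbf 1_E]\le e^{o(P\tau)}\,\mathbb E[S^p\mathbf 1_E]^{1/(1+\delta)}.$$
Jensen's inequality gives $S^p\le\int\|G_r\|^p\pi(dr)$. A uniformly random unit vector $e$ has $e^\top G_re\ge\|G_r\|/2$ with probability at least $C^{-d}$. By invariance,
$$\mathbb E[S^p\mathbf 1_E]\le C^P\sup_{r\le\tau}\mathbb E[\sigma_r^p\mathbf 1_E]\le C^P\sup_{r\le\tau}d^{-p}e^{p^2r/P}\,\mathbb P_r(E),$$
where $\mathbb P_r$ is the prior reweighted by $\sigma_r^p$. Letting $\delta\to0$ proves the first claim.

For the second, put $\nu=2q$ and $\varepsilon'=\varepsilon/6$. It suffices to gain a factor $e^{-cP\tau}$ in the supremum, with $c$ independent of $\delta$. For $r\le(1-\varepsilon'/4\nu)\tau$, the term $e^{p^2r/P}$ provides it.

Consider larger $r$. Under $\mathbb P_r$, the noises $W',B'$ keep their law, and
$$\log(d\,\sigma_s)=(1+\delta)\nu\min(s,r)-s/P+\sqrt{2/P}\,\tilde W_s$$
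for an independent Brownian motion $\tilde W$. Take $\delta\nu\le\varepsilon'/4$. Outside probability $e^{-cP\tau}$, this formula and the argument for (8) give
$$|\log(d\,\sigma_s)-\nu s|\le\varepsilon'\tau,\qquad d\,\|G_s^\perp\|\le e^{\varepsilon'\tau}\qquad(s\le\tau).$$
Given these bounds, $k$ has quadratic variation at most $P^{-1}\tau e^{2\varepsilon'\tau-\nu j}$ on $[j,\tau]$ in each unit direction. Use the exponential martingale inequality on a $1/2$-net. Outside conditional probability $2(\tau+1)5^d\exp(-Pe^{2\varepsilon'\tau}/8\tau)$,
$$\sup_{j\le s\le\tau}|k_s-k_j|\le e^{2\varepsilon'\tau-\nu j/2}\qquad\text{for all integers }0\le j\le\tau.$$
Let $e$ be the unit vector along $(1,k_\tau)$. Then
$$d\,\|\Pi_eG_s\Pi_e\|\le d\,\sigma_s|k_s-k_\tau|^2+d\,\|G_s^\perp\|\le Ce^{5\varepsilon'\tau}.$$
Also $d\,\sigma_s\le d\,\|G_s\|\le Ce^{\nu s+5\varepsilon'\tau}$. So $\mathcal S(\nu,\varepsilon)$ holds. ∎

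## B Upper bounds on the evidence

### B.1 The output density of a single sample

For Gaussian inputs, averaging over $X$ reduces the problem to one sample. Put $\zeta=|(I+Q)^{-1}a|$.

**Lemma 3.** *Fix $G$ and $a$, and let $x\sim\mathcal N(0,I_d)$. For $1/2\le|y|\le3/2$, the density of $f(x)$ satisfies*
$$p(y)\le CA\big(1+\min\{S,\sqrt S/\zeta\}\big).$$
*For any $M>0$, the contribution of $\{m(x)\le M\}$ to $p(y)$ is at most $CAM$.*

*Proof.* Put $\tilde a=a/y$ and $J=\tilde a\tilde a^\top-Q$. The level set $\{f=y\}$ lies in $\{x^\top Jx=e^{-\gamma\tau}\}$. It is empty unless $J$ has a positive eigenvalue $\mu$, and $J$ has at most one. Let $e$ be the corresponding unit eigenvector. Write $x=\xi e+x'$ with $x'\perp e$, and set $R=e^{-\gamma\tau}-x'^\top Jx'$. Then
$$(f/y)^2-1=(\mu\xi^2-R)/m.$$
So the level set lies in the two graphs $\xi=\pm\sqrt{R/\mu}$, and on it $|\partial_\xi f|=|y|\mu|\xi|/m$. The co-area formula gives
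$$p(y)\le C\sum_\pm\mathbb E_{x'}\Big[\frac mR\,|\xi|e^{-\xi^2/2}\Big].\tag{11}$$

By interlacing, the $i$-th largest eigenvalue of $-J$ is at least $S_{i+1}$. For standard Gaussians $g_i$, AM–GM therefore gives
$$R\ge n_0\prod_{i\le n_0}(S_{i+1}g_i^2)^{1/n_0}.$$
Since $(\mathbb E|g_1|^{-2/n_0})^{n_0}\le(\mathbb E|g_1|^{-1/2})^4$, we obtain $\mathbb E[1/R]\le CA$. With (11), this proves the second claim.

For the first, note that $(\tilde a\cdot e)^2=\mu+e^\top Qe>0$. The vector $x'-\frac{\tilde a\cdot x'}{\tilde a\cdot e}e$ is orthogonal to $\tilde a$, so the form $J$ is nonpositive on it. This gives $(\tilde a\cdot x')^2\le(\tilde a\cdot e)^2R/\mu$. On both graphs, therefore,
$$m=(\tilde a\cdot x)^2\le4(\tilde a\cdot e)^2R/\mu .$$
Moreover $|\xi|e^{-\xi^2/2}\le C\min\{1,\mu/R\}$. Substituting in (11),
$$p(y)\le CA\,\frac{(\tilde a\cdot e)^2}{1+\mu}.$$
If $\mu\ge S$, the fraction is at most $2$. Otherwise $(\tilde a\cdot e)^2\le2S$. The eigenvalue equation reads $(\tilde a\cdot e)\tilde a=(Q+\mu)e$, and applying $(I+Q)^{-1}$ gives $|\tilde a\cdot e|\,\zeta\le|y|(1+\mu)$. So the fraction is at most $C\min\{S,\sqrt S/\zeta\}$. ∎

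**Lemma 4.** *In case (G), for fixed $\theta\in(0,1]$, the variable $e^{-\theta^2P\tau/4}\,\mathbb E[\zeta^{-\theta P}\mid G]$ is negligible.*

*Proof.* Let $n=\lceil\theta P\rceil+1\le d$. Given $G$, the vector $(I+Q)^{-1}a$ is Gaussian with covariance $(I+Q)^{-1}G_\tau(I+Q)^{-1}$. Let $\rho$ be the geometric mean of the top $n$ eigenvalues of this covariance. Taking norms of $n$-th exterior powers gives
$$\rho^n\ge\det G_{\tau,[n]}/\det(I+Q)^2.$$
Bounding the Gaussian density in the top $n$ directions gives $\mathbb P(\zeta\le r\mid G)\le(Cr^2/n\rho)^{n/2}$. Hence
$$\mathbb E[\zeta^{-\theta P}\mid G]\le n(C/n\rho)^{\theta P/2}\le C^P\det(I+Q)\,\det(d\,G_{\tau,[n]})^{-\theta P/2n}.$$
Now apply Lemma 1(a) and (b). ∎

### B.2 Weights of events

We say that $Z(E)$ has rate at most $r$ if, for each $\varepsilon>0$, with probability tending to one over $X$, we have $Z(E)\le e^{(r+\varepsilon)P\tau}$ for all labelings. Let $\mathcal M(\varepsilon,\delta)$ be the event that $m(x_\alpha)\le e^{(u-\varepsilon)\tau}$ for at least $\delta P$ indices.

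**Proposition 2.** *Assume A1–A3 and fix $\varepsilon,\delta>0$.*

*(a) $Z$ has rate at most $\max\{F,0\}$.*

*(b) If $F<0$, then $Z(\sup_sd\|G_s\|>e^{\varepsilon\tau})$ has negative rate.*

*(c) If $F>0$, then $Z(\mathcal S(v,\varepsilon)^c)$ and $Z(\mathcal M(\varepsilon,\delta))$ have rates strictly less than $F$.*

*Proof.* By monotonicity we may take $\varepsilon$ and $\delta$ small.

*Case (G).* By Markov's inequality and a union bound over the $2^P$ labelings, it suffices to bound $\mathbb E_XZ(E)$ for fixed $Y$. Given $G$ and $a$, the samples are independent. For finite $\beta$, the density of $f(x)+\beta^{-1/2}g$ at $\pm1$ is at most $\sqrt\beta$. It is also at most $C+\sup_{1/2\le|y|\le3/2}p(y)$. So for $E$ depending only on $G$, Lemma 3 gives
$$\mathbb E_XZ(E)\le C^P\,\mathbb E\big[\mathbf 1_EA^P(1+\Theta^P)\big],\qquad\Theta=\min\{\sqrt\beta,\ S,\ \sqrt S/\zeta\}.\tag{12}$$
Fatou's lemma in (2) extends this to $\beta=\infty$.

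If $\lambda\ge2$, then $F<0$. Using $\Theta\le S$ and Lemma 2, the term $\mathbb E[A^P\Theta^P]$ has rate at most $1-\lambda<0$.

If $\lambda<2$, put $\theta_0=1-u-\lambda/2\ge0$. By (6), either $\theta_0=0$ or $u=b$. A minimum is at most the geometric mean with weights $\theta_0,\lambda/2,u$, so
$$\Theta\le e^{\theta_0u\tau+o(\tau)}S^{v/2}\zeta^{-u}.$$
For $z\in(0,1]$, Lemmas 2 and 4 bound the rate of $\mathbb E[A^P\Theta^{zP}]$ by
$$h(z)=z\theta_0u-\frac{zv\lambda}2+\frac{z^2(v^2+u^2)}4 .$$
Direct calculation gives $h(1)=F$ and $h'(1)=u$. For $z=1$, the rate is strictly less than $F$ on $\mathcal S(v,\varepsilon)^c$.

The other term in (12) satisfies $\mathbb E[\mathbf 1_EA^P]\le e^{o(P\tau)}\mathbb P(E)^{1/2}$. Together with (8), these bounds prove (a), (b) and the first part of (c).

For $\mathcal M$, sum over the at most $2^P$ choices of $\lceil\delta P\rceil$ indices. Use the second bound of Lemma 3 for these indices and the first bound for the rest. The rate is at most
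$$\delta(u-\varepsilon)+\max\{0,h(1-\delta)\}=F-\delta\varepsilon+O(\delta^2)<F.$$

*Case (W).* Here $v=u$ and $F=u-u^2/2>0$. Let $\Gamma=X^\top GX$, and let $I$ be any set of $n=\lceil uP\rceil$ indices. Taking a Schur complement shows that $\det(\Phi_\tau+\beta^{-1})\ge\beta^{-(P-n)}\det\Phi_{\tau,I}$. Also $\det\Phi_{\tau,I}=\det\Gamma_{\tau,I}/\prod_Im(x_\alpha)$. By Lemma 1(a), there is one negligible $\Delta$ such that, for all $I$ and $Y$,
$$\mathcal N(Y;0,\Phi_\tau+\beta^{-1})\le\Delta\,e^{P\tau(u(1-u)+u^2/4)}\prod_{\alpha\in I}\sqrt{m(x_\alpha)}.$$
We have $m(x_\alpha)\le e^{o(\tau)}(1+S)$. Lemma 2 with $q=u/2$ now gives (a) and the first part of (c).

On $\mathcal M$, choose $I$ to contain $\lceil\delta P\rceil$ indices with small $m$. The rate is at most
$$u(1-u)+\frac{u^2}4+\frac{\delta(u-\varepsilon)}2+\frac{(u-\delta)^2}4=F-\frac{\delta\varepsilon}2+\frac{\delta^2}4<F.\qquad∎$$

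## C Lower bounds on the evidence

In this section $\Phi_0$ and $Y$ are fixed. Since $Z$ depends on the inputs only through $\Phi_0$, we may use Proposition 1 with $d=P+2$. Define
$$\hat a=a/|a|,\qquad\mu=|a|^2-\hat a^\top Q\hat a,\qquad\eta=\Pi_{\hat a}Q\hat a,\qquad Q'=\Pi_{\hat a}Q\Pi_{\hat a}.$$
Let $\mathcal E(K,M)$ be the event
$$K^5\le\mu\le K^6,\qquad|\eta|\le K,\qquad K^{-1}\le\mathrm{tr}\,Q'\le K,\qquad M\le|a|^2\le KM.$$

### C.1 Fitting a given dataset

**Lemma 5.** *Suppose the spectrum of $\Phi_0$ lies in $[1/H,H]$. If $K$ exceeds a large constant and $M\ge K\ge H^4$, then*
$$Z\ge\mathbb P(\mathcal E(K,M))\,\Big(\min\{M,\sqrt\beta\}\,K^{-C}e^{-C\tau K^{-1/4}}\Big)^P.$$

*Proof.* We bound the density of $f(X)$ at every $y$ with $\|y-Y\|_\infty\le1/M$. In this proof $y_\alpha$ denotes the coordinates of $y$.

*Random rotation.* By invariance we may replace $X$ by $OX$, with $O$ Haar orthogonal. Condition on $(G,a)\in\mathcal E(K,M)$, and write $Ox_\alpha=\xi_\alpha\hat a+x'_\alpha$ with $x'_\alpha\perp\hat a$.

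The projection to $\mathbb R^P$ of the uniform measure on the unit sphere of $\mathbb R^{P+2}$ is uniform on the unit ball. So $\xi$ is uniform on an ellipsoid, and its density is at least $(CH)^{-P}$ on $\mathcal B=\{|\xi|^2\le d/2H\}$. The remaining components can be written as
$$X'(\xi)=U(d\,\Phi_0-\xi\xi^\top)^{1/2},$$
where $U:\mathbb R^P\to\hat a^\perp$ is a Haar isometry independent of $\xi$. On $\mathcal B$, the matrix under the root is at least $d/2H$. Hence $\xi\mapsto X'(\xi)$ is $1$-Lipschitz in Frobenius norm.

*Solving $f(X)=y$.* Put
$$\mu_\alpha=|a|^2/y_\alpha^2-\hat a^\top Q\hat a,\qquad R_\alpha=e^{-\gamma\tau}+x_\alpha'^\top Q'x'_\alpha,\qquad\omega_\alpha=\sqrt{(\eta\cdot x'_\alpha)^2+\mu_\alpha R_\alpha}.$$
Then $\mu_\alpha\in[\mu/2,2\mu]$, and (5) gives
$$f_\alpha^{-2}=y_\alpha^{-2}-\frac{\mu_\alpha\xi_\alpha^2-2\xi_\alpha\,\eta\cdot x'_\alpha-R_\alpha}{|a|^2\xi_\alpha^2}.\tag{13}$$
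The quadratic has one root of each sign. So $f_\alpha=y_\alpha$ is equivalent to
$$\xi_\alpha=\Xi_\alpha(\xi):=\big(\eta\cdot x'_\alpha+\mathrm{sign}(y_\alpha)\,\omega_\alpha\big)/\mu_\alpha .$$
Each $\Xi_\alpha$ is a $CK^{-2}$-Lipschitz function of $x'_\alpha$, so $\Xi$ is $\frac12$-Lipschitz on $\mathcal B$.

At $\xi=0$ we have $\mathbb E_U(\eta\cdot x'_\alpha)^2\le CHK^2$ and $\mathbb E_UR_\alpha\le CHK$. We also need a lower bound on $R_\alpha$. For a standard Gaussian vector $g$, we have $\mathbb Ee^{-zg^\top Q'g}\le(1+2z\,\mathrm{tr}\,Q')^{-1/2}$. So this form falls below $\delta$ times its mean with probability at most $C\sqrt\delta$. The same holds on a sphere, by independence of radius and direction. Hence $\mathbb P_U(R_\alpha<4K^{-2})\le C\sqrt{H/K}$.

By Markov's inequality, with $U$-probability at least $1/2$ the following hold at $\xi=0$:
$$|\Xi(0)|^2\le CPHK^{-4},\qquad\sum_\alpha\omega_\alpha^2\le PK^C,\qquad\#\{\alpha:R_\alpha<4K^{-2}\}\le PK^{-1/4}.$$
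Then $\Xi$ has a fixed point $\xi^*$ in the interior of $\mathcal B$, with $|\xi^*|\le2|\Xi(0)|$. Each $\sqrt{R_\alpha}$ is $\sqrt K$-Lipschitz in $x'_\alpha$. So between $0$ and $\xi^*$, at most $K^3|\xi^*|^2\le CPH/K$ of them change by more than $1/K$. At $\xi^*$ we therefore have:

- $R_\alpha\ge K^{-2}$ for all but $CPK^{-1/4}$ indices;
- $R_\alpha\ge e^{-\gamma\tau}\ge e^{-C\tau}$ for all indices;
- $\sum_\alpha\omega_\alpha^2\le PK^C$.

*The Jacobian.* The two roots in (13) have product $-R_\alpha/\mu_\alpha$ and modulus at most $2\omega_\alpha/\mu_\alpha$. Hence $|\xi^*_\alpha|\ge R_\alpha/2\omega_\alpha$. Differentiating (13) at $\xi^*$ gives
$$0<|\det D_\xi f|=|\det(I-D\Xi)|\prod_\alpha\frac{|y_\alpha|^3\omega_\alpha}{|a|^2\xi_\alpha^{*2}}\le\frac{C^P}{M^P}\prod_\alpha\frac{\omega_\alpha^3}{R_\alpha^2}\le\Big(\frac{K^Ce^{C\tau K^{-1/4}}}{M}\Big)^P.$$

The density of $f(X)$ is continuous, because $\mathbb E\det\Phi_\tau^{-1/2}<\infty$. Apply the inverse function theorem, then Fatou's lemma on shrinking balls around $y$. This shows that the density at $y$ is at least
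$$\mathbb P(\mathcal E(K,M))\big(MK^{-C}e^{-C\tau K^{-1/4}}\big)^P.$$
Finally, $\|\beta^{-1/2}g\|_\infty\le1/M$ with probability at least $(\frac12\min\{1,\sqrt\beta/M\})^P$. ∎

### C.2 The two phases

**Proposition 3.** *Assume A1 and A2, and that the spectrum of $\Phi_0$ lies in $[1/H,H]$ with $H$ as in Appendix A. Then $\log Z\ge(\max\{F,0\}-o(1))P\tau$, uniformly in $Y$.*

*Proof. The case $F\le0$.* Here $\lambda>0$, so $H$ is constant and $\tau/P\to0$. From (4),
$$P\,\partial_s\mathbb E(\mathrm{tr}\,G)^2=2\,\mathbb E\,\mathrm{tr}\,G^2,\qquad P\,\partial_s\mathbb E\,\mathrm{tr}\,G^2=\mathbb E(\mathrm{tr}\,G)^2+\mathbb E\,\mathrm{tr}\,G^2.$$
So $\mathrm{tr}\,G_s\to1$ and $\|G_s\|_F\to0$ in $L^2$, uniformly in $s\le\tau$.

Take $K=\tau^{1/10}$ and change the law of $w$ to $\mathcal N(0,2K^5I)$. Then $\mathcal E(K,K^5)$ has probability tending to one. The relative entropy of this change is at most $dK^5=o(P\tau)$. So the prior probability of the event is $e^{-o(P\tau)}$, and Lemma 5 applies.

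*The case $F>0$.* Fix $0<\varepsilon<u/7$ and put $K=e^{\varepsilon\tau}$. We impose conditions on the coordinates in (9), in four steps.

*Step 1: the large eigenvalue.* Require $|\log(d\,\sigma_s)-vs|\le1$ for all $s\le\tau$. By the Cameron–Martin formula and the Brownian small-ball estimate, this has probability at least $\exp(-v^2P\tau/4-o(P\tau))$. Define
$$S_0=\int\sigma\,d\pi,\qquad\bar k=S_0^{-1}\int\sigma k\,d\pi,\qquad\bar n=(1,\bar k).$$
Since $\pi([\tau-1,\tau])\ge c/\tau$, we have $c\sigma_\tau/\tau\le S_0\le C\sigma_\tau$. Thus $S_0=e^{u\tau+o(\tau)}$. Moreover
$$Q=S_0\bar n\bar n^\top+Q_1,\qquad Q_1=0\oplus\int\big(G^\perp+\sigma(k-\bar k)(k-\bar k)^\top\big)d\pi.$$

*Step 2: the remaining spectrum.* Put $V_s=d\,e^{us}G^\perp_s$ and
$$\Omega_s=I+V_s+P^{-1}\int_0^sV_r\,dr.$$
By (9), $\Omega$ has drift $uV$. With $z=\mathrm{tr}(\Omega^{-1}V)$, Itô's formula bounds the drift of $\log\det\Omega$ by
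$$uz-z^2/2P\le u^2P/2.$$
Its quadratic variation is at most $4\tau$. So with probability at least $1/2$, independently of $\sigma$, the following hold:

- $\log\det\Omega_\tau\le u^2P\tau/2+o(P\tau)$;
- $\sup_s\mathrm{tr}\,G_s^\perp\le10$, by the maximal inequality;
- the eigenvalues of $\int G^\perp d\pi$ other than the largest sum to at least $1/K$.

The last item is (10) for the driftless process $e^{s/P}G^\perp_s$, after a constant rescaling. It implies $\mathrm{tr}\,Q'\ge1/K$.

*Step 3: the length of the readout.* In law, $a=a_1(1,k_\tau)+(0,(G^\perp_\tau)^{1/2}g)$, where $a_1\sim\mathcal N(0,\sigma_\tau)$ and $g$ is an independent standard Gaussian vector. Require
$$a_1^2-S_0\in[2K^5,3K^5].$$
This has probability at least $e^{-C\tau}$.

*Step 4: the direction of the readout.* We have $a=a_1\bar n+(0,r)$, where
$$r=a_1(k_\tau-\bar k)+(G^\perp_\tau)^{1/2}g.$$
Here $k_\tau-\bar k=\int\varpi_s\,dk_s$, with $\varpi_s=S_0^{-1}\int_0^s\sigma\,d\pi\le C\sigma_s/S_0$. Given $\sigma,G^\perp,a_1$, the pair $(k,r)$ is centered Gaussian. Since $v\ge u$, the covariance $\Sigma$ of $r$ satisfies
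$$\Sigma\preceq G_\tau^\perp+\frac{C\tau}P\int_0^\tau e^{-v(\tau-s)}G_s^\perp\,ds\preceq\frac{C\tau e^{-u\tau}}d\,\Omega_\tau.$$
Constraining each principal coordinate of $r$ separately gives
$$\mathbb P(|r|^2\le1/S_0)\ge c^P\det(I+d\,S_0\Sigma)^{-1/2}\ge\exp(-u^2P\tau/4-o(P\tau)).$$

By (9), conditionally, $\mathbb E|k_\tau-k_s|^2\le C/(P\sigma_s)$ and $\mathbb E|k_s|^2\le C$. So the event
$$|\bar k|^2\le K^{1/4},\qquad\int\sigma|k-\bar k|^2d\pi\le K^{1/4}$$
has conditional probability at least $1/2$. Both events in this step are closed, symmetric and convex. The Gaussian correlation inequality [Roy14] states that such events are positively correlated under a centered Gaussian law. It passes to continuous paths by finite-dimensional approximation. Hence both hold with conditional probability at least $\exp(-u^2P\tau/4-o(P\tau))$.

*Conclusion.* Under these conditions, $|a_1||r|\le2$, $\mathrm{tr}\,Q_1\le CK^{1/4}$, and the angle between the lines of $a$ and $\bar n$ is $O(1/S_0)$. Therefore, in trace norm,
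$$aa^\top-Q=(a_1^2-S_0)|\bar n|^2\,\hat a\hat a^\top+O(K^{1/4}).$$
The blocks of $aa^\top-Q$ relative to $\hat a$ are $\mu$, $-\eta$ and $-Q'$. So $\mathcal E(K,M)$ holds with $M=ce^{v\tau}/(d\tau)=e^{u\tau+o(\tau)}$. Also $\sqrt\beta\ge e^{u\tau-o(\tau)}$. Lemma 5 gives
$$\log Z\ge P\tau\Big(u-\frac{v^2+u^2}4-C\varepsilon-o(1)\Big).$$
Let $\varepsilon\to0$. ∎

Propositions 2(a) and 3 prove **Theorem 1**.

## D Features and predictions under the posterior

Let $X$ and $d$ again be as in Appendix A, and let $\Gamma_s=X^\top G_sX$. Fix $s=t\tau$.

**Lemma 6.** *For each $\varepsilon>0$, the following hold with posterior probability tending to one:*

*(a) $A\le e^{\varepsilon\tau}$;*

*(b) $\det\Gamma_{s,I}\ge e^{-\varepsilon\tau|I|}$ for every index set $I$ of size $n_0$ or $n_0+1$;*

*(c) $|w|^2\le P\tau^2$ and $|f(X)-Y|^2\le P\tau^2/\beta$.*

*Proof.* Put $J=Y^\top(\Phi_\tau+\beta^{-1}I)^{-1}Y$. The likelihood in (2) is at most $e^{-J/2}\det\Phi_\tau^{-1/2}$. We have $m(x_\alpha)\le P^C(1+S)$, so Lemmas 1(a) and 2 give $\mathbb E\det\Phi_\tau^{-1}\le e^{CP\tau}$. By Cauchy–Schwarz and Proposition 3, an event $E$ has posterior probability at most $e^{CP\tau}\mathbb P(E)^{1/2}$.

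Part (a) now follows from (10). Part (b) follows because, by (7), its prior failure probability is at most $2^P\exp(-c\varepsilon^2n_0P\tau)$.

The factor $e^{-J/2}$ shows in the same way that $J\le P\tau^{3/2}$ with posterior probability tending to one. Given $G$, the posterior of $(w,g)$ is a standard Gaussian conditioned on a linear constraint. Its mean has squared norm $J$, and its covariance is a projection. Markov's inequality gives (c). ∎

*Proof of Theorems 2 and 3.* By Propositions 2 and 3, the events in Proposition 2(b) and (c) have vanishing posterior probability in their respective phases. We may let $\varepsilon,\delta\to0$ slowly. Write $U\lesssim U'$ if $U\le e^{o(\tau)}U'$ with probability tending to one. For nonnegative quantities, such a bound on an average over indices passes to random indices by Markov's inequality. Note that $\|X\|^2\lesssim P$.

Let $h_\alpha=G_s^{1/2}x_\alpha$, so that $\varphi_\alpha=h_\alpha/\sqrt{m_s(x_\alpha)}$. Let $\rho$ be the cosine of the angle between $h_\alpha$ and $h_{\alpha'}$. By (3), $|D_{\alpha\alpha'}-1|\le|\rho|$.

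By Lemma 6(b) and Hadamard's inequality, fewer than $n_0$ indices have $|h_\alpha|^2<e^{-\varepsilon\tau}$. In both phases $\max_\alpha|h_\alpha|^2\le e^{C\tau}$. So, by the same argument, for each $\alpha$ fewer than $n_0$ other vectors lie within squared distance $e^{-2\varepsilon\tau}$ of the line $\mathbb Rh_\alpha$. Since $n_0=o(P)$,
$$|h_\alpha|^2\gtrsim1,\qquad(1-\rho^2)|h_{\alpha'}|^2\gtrsim1.\tag{14}$$

*Uncollapsed layers.* Put $\nu=0$ if $F<0$ and $\nu=v$ if $F>0$. In both cases $\|G_s\|\lesssim e^{\nu s}/d$, and all other eigenvalues of $G_s$ are $\lesssim1/d$. Therefore
$$P^{-2}\|\Gamma_s\|_F^2\lesssim(e^{2\nu s}+P)/P^2.$$
If $\nu t<\lambda$, the right side is at most $e^{-c\tau}$. Then (14) gives $\rho\to0$, so $D_{\alpha\alpha'}\to1$. This covers the whole phase $F<0$, in which $\lambda>0$.

In that phase we also have $S\lesssim1/d$, while $\mathrm{tr}\,Q\gtrsim1$ by (10) and Lemma 6(a). The variance of $x_0^\top Qx_0$ is at most $2S\,\mathrm{tr}\,Q$. Hence $m(x_0)/(e^{-\gamma\tau}+\mathrm{tr}\,Q)\to1$, which is Theorem 3(1).

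*Lower bound on $D$.* From now on $F>0$. We have $|h_{\alpha'}|^2\lesssim\mathrm{tr}\,G_s\lesssim e^{(vt-\lambda)_+\tau}$. By (14),
$$D_{\alpha\alpha'}\ge(1-\rho^2)/2\gtrsim e^{-(vt-\lambda)_+\tau}.$$
Since $D\le2$, this settles the case $vt\le\lambda$.

*Upper bound on $D$.* Suppose $vt>\lambda$. Take the vector $e$ from $\mathcal S(v,\varepsilon)$, and write $x_\alpha=\xi_\alpha e+x^\perp_\alpha$ with $x_\alpha^\perp\perp e$. We have
$$\|G_r\|-\|\Pi_eG_r\Pi_e\|\le e^\top G_re\le\|G_r\|.$$
The weight of $[s-1,s]$ in $Q_s$ is at least $c/\tau$. So both $e^\top G_se$ and $e^\top Q_se$ equal $e^{(vt-\lambda)\tau+o(\tau)}$.

The traces of $\Pi_eG_s\Pi_e$ and $\Pi_eQ_s\Pi_e$ are $\lesssim1$. By Lemma 6(c), also $|\Pi_ea|^2\le\|\Pi_eG_\tau\Pi_e\||w|^2\lesssim1$. Averaging over $\alpha$ and using the triangle inequality,
$$|h_\alpha-\xi_\alpha G_s^{1/2}e|\lesssim1,\qquad\Big|\sqrt{m_s(x_\alpha)}-|\xi_\alpha|\sqrt{e^\top Q_se}\Big|\lesssim1,\qquad|a\cdot x_\alpha^\perp|\lesssim1.\tag{15}$$
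These estimates also hold at $s=\tau$, because $v-\lambda=u>0$. There $m(x_\alpha)\gtrsim e^{u\tau}$, since $\mathcal M$ does not occur. Thus (15) forces $|\xi_\alpha|\gtrsim1$.

Put $z=G_s^{1/2}e/\sqrt{e^\top Q_se}$ and $\chi=a\cdot e/\sqrt{e^\top Qe}$. From (15),
$$|\varphi_\alpha-\mathrm{sign}(\xi_\alpha)z|^2\lesssim e^{-(vt-\lambda)\tau}|z|^2,\qquad f(x_\alpha)=(1+o(1))\,\chi\,\mathrm{sign}(\xi_\alpha)+o(1).$$
By Lemma 6(c) and A2, $f(x_\alpha)-y_\alpha\to0$. Hence $|\chi|\to1$, and $y_\alpha=\mathrm{sign}(\chi\xi_\alpha)$ with probability tending to one. So $y_\alpha\varphi_\alpha$ and $y_{\alpha'}\varphi_{\alpha'}$ are both close to $\mathrm{sign}(\chi)z$, and
$$D_{\alpha\alpha'}\lesssim e^{-(vt-\lambda)\tau}.$$
This completes Theorem 2.

Finally, an independent Gaussian input $x_0$ satisfies (15) at $s=\tau$, and $|e\cdot x_0|\gtrsim1$. So $|f(x_0)|\to1$. By (5), $f(x_0)$ has the sign of $a\cdot x_0$. This proves Theorem 3(2). ∎
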